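# Incentives for Continuous Measurements in Crowdsourcing: An Exact Truth Serum on the Line and a Barrier in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

Crowds are often asked for measurements that nobody can verify. The Peer Truth Serum for Crowdsourcing makes honest work the most profitable equilibrium with one answer per worker and no knowledge of the prior, but it needs a finite answer space. We study answers in $[0,1]^d$. We assume that evaluations of a task are conditionally i.i.d. with smooth positive densities, and that different evaluations lead to quantitatively different beliefs about a peer. The mechanism knows only a bound $L$ on these regularity constants.

For $d=1$, we construct a mechanism with bounded payments and $L^{O(1)}$ tasks in which honesty is a strict equilibrium and pays at least as much as every symmetric strategy profile. Only monotone relabelings tie with it, and there is no additive error. For $d\ge2$, no mechanism with bounded payments and a bounded expected number of reports is both exactly truthful on such a class and rewards effort, even if it sees the correct answers. For $s$-smooth beliefs, $n$ reports and a fixed small reward for effort, the least achievable gain from lying is $\Theta(n^{-2s/d})$.

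Additional Key Words and Phrases: Crowdsourcing; Peer Prediction; Continuous Signals

## 1. INTRODUCTION

A requester who collects pollution readings or travel times usually cannot check them. She can, however, let each payment depend on what other workers report. If the joint distribution of the observations is known, a proper scoring rule makes honesty an equilibrium [Miller et al. 2005]. In practice this distribution is unknown, and equilibria in which nobody works may pay more.

[Dasgupta and Ghosh 2013] addressed both problems for binary answers by comparing reports across tasks. The Peer Truth Serum for Crowdsourcing (PTSC) of [Radanovic et al. 2016] covers any finite answer space under a self-predicting condition. It needs one answer per worker and a finite batch of tasks. Honesty is a strict equilibrium, no equilibrium is more profitable, and uninformed reporting earns zero. The batch must grow as answers become rarer, however, and its authors leave large answer spaces for future work. In their sensing experiment, concentrations are rounded to four levels.

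The finite case has since been studied in depth ([Kamble et al. 2015; Shnayder et al. 2016; Kong and Schoenebeck 2019; Zheng et al. 2021; Aznag et al. 2026]). With $k$ answers, dominant truthfulness for all priors is possible with $2k$ tasks [Kong 2020] and no fewer [Kong 2026]. This approach therefore does not pass to a continuum.

Mechanisms for continuous answers ask for additional prediction reports [Radanovic and Faltings 2014], or rely on a public prior and restricted belief updates [Richardson and Faltings 2024]. Rounding a continuous signal can itself destroy truthfulness [Frongillo et al. 2025]. The closest work to ours is [Schoenebeck and Yu 2020]. It learns a scoring function from the reports and handles general signal spaces and heterogeneous workers, but with finitely many tasks its guarantees have an additive error. We determine when such an error is necessary, for smooth beliefs and statistically identical workers.

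### Contributions

We consider the *admissible* beliefs of Definition 3.1, a nonparametric class with no self-predicting or monotonicity condition. On this class, the dimension of the answer decides what is possible.

For scalar answers we introduce the *Rank Truth Serum* (RTS). It takes one answer from each worker, and its number of tasks is polynomial in the regularity bound. Every misreport, however small, strictly lowers a worker's expected payment (Theorem 4.5). Honesty is exactly optimal among all symmetric profiles, including discontinuous and randomized ones, and uninformed profiles earn zero (Theorem 4.4). We know of no earlier mechanism with these guarantees on such a class. RTS is a possibility result: its polynomial has a large degree, and we do not compute its payments efficiently.

For answers with $d\ge2$ coordinates, even the equilibrium property is unattainable. Consider a mechanism with bounded payments that reads $n$ reports in expectation and rewards effort by a fixed margin throughout a $C^s$-neighborhood of an admissible belief. Somewhere in that neighborhood a worker gains $\Omega(n^{-2s/d})$ by lying (Theorem 5.1). This holds even with adaptive sampling and access to the correct answers. A mechanism that uses neither attains the rate (Theorem 5.3).

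Several ingredients come from earlier work. RTS estimates a variational form of mutual information, as in [Schoenebeck and Yu 2020], through Bernstein smoothing of a copula [Sancetta and Satchell 2004]. Ranks are used for surveys in [Lambert and Shoham 2008] and for eliciting rankings in [Chen et al. 2026]. The integrability constraints on multidimensional types are classical ([Rochet 1987; Jehiel et al. 2006]), and our lower bound combines them with random perturbations in the style of [Assouad 1983]. Proofs are in the Appendix.

## 2. THE RANK TRUTH SERUM

PTSC rewards two workers for giving the same answer, which on a continuum almost never happens. One could instead learn a scoring rule from the data, but an error in the rule generally moves the best report away from the truth.

RTS learns its scoring rule on *ranks*. Whatever the workers do, the quantile of a report is uniformly distributed. On the line, this forces the first-order effect of a deviation to vanish for every smooth scoring rule, including a wrong one. Learning then only has to get the sign of the second-order effect right, and finitely many tasks suffice for that.

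### 2.1. The mechanism

The parameters are integers $m,N$, numbers $\beta,M>0$, and a finite set $\mathcal A$ of functions $a:[0,1]^2\to[0,M]$. They are fixed in Section 4.2. We write $\|\cdot\|$ for the $L^2$ norm.

---

**ALGORITHM 1: The Rank Truth Serum**

1. Collect two reports on each of $n=N(2m+1)$ tasks. Then order the tasks, and the two reports within each task, uniformly at random. Break ties between reports by independent uniform tags.
2. Form $N$ blocks, each with one main task and two groups of $m$ reference tasks.
3. In block $i$, let $I_i$ count the first reports in the first group that lie below the main task's first report. Let $J_i$ count the first reports in the second group that lie below the main task's second report. Put $Z_i=(I_i/m,J_i/m)$.
4. Compute
$$T=\frac1\beta\log\sum_{a\in\mathcal A}\exp\Big(\beta\Big[\frac1N\sum_{i=1}^Na(Z_i)-\frac12\|a\|^2\Big]\Big).$$
5. Pay every worker $\tau=(T-T_0)/M$, where $T_0$ is the mean of $T$ for independent $Z_i$ uniform on $\{0,\frac1m,\dots,1\}^2$.

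---

Since $T$ ranges over an interval of length at most $M$, payments lie in $[-1,1]$.

### 2.2. Example

Let the correct answer $\theta$ be uniform on $\{-1,1\}$, and let evaluations have density $1+\theta(x-\frac12)$ on $[0,1]$. Under PTSC with a fine grid and many tasks, a worker who observes $x$ and reports $y$ expects about $(x-\frac12)(y-\frac12)$. She therefore reports an endpoint.

To see why ranks help, let $z$ be her peer's report and let $(x',z')$ be the reports on a second task. Pay her $\operatorname{sign}(y-x')\operatorname{sign}(z-z')$, the Kendall score that [Chen et al. 2026] use for rankings. Given $x$ and $x'$, the second factor has mean $(x-x')/6$. Reporting $y$ thus loses exactly $(x-y)^2/6$.

This calculation relies on higher evaluations predicting higher peer reports. Admissible beliefs need not have that property, and RTS does not use it.

## 3. FORMAL SETTING

### 3.1. Tasks

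Each task has a correct answer $\theta$, drawn independently from a distribution $\pi$ on a measurable space. Given $\theta$, the workers who solve the task obtain independent evaluations in $[0,1]^d$ with density $f(x|\theta)$. The prior and posterior densities of a peer's evaluation are
$$p(x)=\mathbb E_\pi f(x|\theta),\qquad P(z|x)=\mathbb E_\pi[f(x|\theta)f(z|\theta)]/p(x).$$

### 3.2. Workers

Each worker is risk neutral and receives one task. She either pays a cost to observe her evaluation $X$, or acts *heuristically* and reports without it. A strategy $S$ specifies the probability of each choice and the distribution of her report $Y\in[0,1]^d$ given what she has seen. The *honest* strategy observes $X$ and reports it.

As in [Radanovic et al. 2016], workers tell tasks apart only through their evaluations, and we compare symmetric profiles. When workers are drawn independently from a large pool, an asymmetric profile has the same average payment as the profile in which everyone uses the pool's average strategy.

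### 3.3. Workers' beliefs

*Definition 3.1.* Let $s\ge2$ be an integer and $L\ge2$. A belief $(\pi,f)$ is *admissible*, written $(\pi,f)\in\mathcal B(d,s,L)$, if:

1. for every $\theta$, the density $f(\cdot|\theta)$ is $C^s$, is at least $1/L$, and has all partial derivatives of orders $0,\dots,s$ bounded by $L$;
2. $\|P(\cdot|x)-P(\cdot|x')\|\ge|x-x'|/L$ for all $x,x'$.

The second condition is a quantitative form of stochastic relevance. For example, the belief
$$\theta\text{ uniform on }\{-1,1\}^d,\qquad f(x|\theta)=1+\tfrac1d\textstyle\sum_k\theta_k(x_k-\tfrac12)\tag{1}$$
is admissible for $L\ge4d^2$.

Our positive results hold for every admissible belief, so workers may hold different ones. Unlike in PTSC, however, each worker must regard her own evaluation as distributed like those of her peers.

### 3.4. Mechanisms

Given a worker's report, a mechanism reads other reports one at a time. Each comes from a fresh worker on a task of the mechanism's choice, possibly her own task. The mechanism then stops and pays an amount in $[-1,1]$. All its choices may be adaptive and randomized. It *uses $n$ reports* at a belief if, when the others are honest, it reads at most $n$ in expectation, for every value of her report and of her task's correct answer.

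Let $\bar\tau(x,y)$ be her expected payment for reporting $y$ after observing $x$, when the others are honest. Let $\bar\tau(S)$ be her expected payment when everyone uses $S$. With $\tilde X$ an independent copy of $X$, define
$$\text{gain}=\sup_S\mathbb E[\bar\tau(X,Y)-\bar\tau(X,X)],\qquad\text{margin}=\mathbb E[\bar\tau(X,X)-\bar\tau(X,\tilde X)].$$
Honest reporting is an equilibrium only if the gain is zero. No scaling of the payments can cover a positive cost of effort unless the margin is positive.

## 4. ANALYZING THE RANK TRUTH SERUM

In this section $d=1$ and the belief lies in $\mathcal B(1,2,L)$.

### 4.1. Quantiles and distortion

Let $F$ be the distribution function of $p$. The quantiles of two evaluations of one task have the joint density
$$c(u,v)=P(z|x)/p(z),\qquad x=F^{-1}(u),\quad z=F^{-1}(v).$$
Let $\mathcal C$ be the set of symmetric $C^2$ densities $a$ on $[0,1]^2$ that have uniform marginals, have all derivatives of orders $0,1,2$ bounded by $M$, and satisfy
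$$\|a(u,\cdot)-a(u',\cdot)\|\ge|u-u'|/M.$$
We have $1/L\le p\le L$. The chain rule therefore bounds the derivatives of $c$ by a power of $L$, and a change of variables gives $\|c(u,\cdot)-c(u',\cdot)\|^2\ge|u-u'|^2/L^5$. Fix $M=L^{O(1)}$, with $M\ge10$, so that $c\in\mathcal C$ for every admissible belief.

Suppose that everyone uses $S$, and let $F_S$ be the distribution function of a report. With $W$ the worker's uniform tag, put
$$U=F(X),\qquad U'=F_S(Y-)+W\,(F_S(Y)-F_S(Y-)).$$
Both variables are uniform [Rüschendorf 2009], and RTS almost surely orders reports by their values of $U'$. Let $\mu$ be the law of $(U,U')$. Define
$$\sigma^2=\mathbb E(U-U')^2,\qquad D(S)=\min\{\sigma^2,\ \mathbb E(1-U-U')^2\}.$$
We call $D(S)$ the *distortion*. If it is zero, $Y$ has no atoms and $X$ is almost surely a monotone function of $Y$. Such monotone relabelings lose no information, and they correspond to the permutation strategies of PTSC.

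From now on, $(V,V')$ is an *independent* copy of $(U,U')$. The mean of a function $G$ of the two report quantiles on one task is then
$$\Lambda_\mu(G)=\mathbb E[c(U,V)\,G(U',V')].$$
Under honesty it is $\Lambda_0(G)=\int cG$. Write $\operatorname{Lip}(G)$ for the largest absolute value of a first partial derivative of $G$.

The first lemma is the cancellation described in Section 2.

**LEMMA 4.1.** *For every $G\in C^1$, we have $|\Lambda_\mu(G)-\Lambda_0(G)|\le M\operatorname{Lip}(G)\,\sigma^2$.*

For the correct scoring function, the second-order effect is a loss.

**LEMMA 4.2.** *If $\sigma\le M^{-4}$, then $\Lambda_0(c)-\Lambda_\mu(c)\ge\sigma^2/(2M^2)$.*

A large deviation could make the reports resemble honest reports under another belief. The next lemma limits this possibility.

**LEMMA 4.3.** *For every $a\in\mathcal C$, we have $\mathbb E\,(c(U,V)-a(U',V'))^2\ge\big(D(S)/(8M^4)\big)^3$.*

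### 4.2. Optimality

Put $\varepsilon=M^{-140}$. Let $\mathcal A\subset\mathcal C$ be a finite $\varepsilon$-net of $\mathcal C$ in the supremum norm, closed under the reflection $a(u,v)\mapsto a(1-u,1-v)$. Rounding function values on a grid shows that we can take $\log|\mathcal A|\le(M/\varepsilon)^{O(1)}$. Set
$$m=\lceil(3M/\varepsilon)^2\rceil,\qquad\beta=\log(2|\mathcal A|)/\varepsilon,\qquad N=\lceil m\beta M^2/\varepsilon\rceil.\tag{2}$$
These choices depend only on $L$, and the number of tasks is $n=L^{O(1)}$.

**THEOREM 4.4.** *For every belief in $\mathcal B(1,2,L)$ and every strategy $S$, RTS with parameters (2) satisfies*
$$\bar\tau(\text{honest})-\bar\tau(S)\ge(\varepsilon/M)\,D(S).$$
*If $S$ is heuristic, then $\bar\tau(S)=0$.*

### 4.3. Incentive compatibility

Workers do not know their positions in the batch. A deviation by one worker is therefore the derivative of a deviation by the population, which gives the following result.

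**THEOREM 4.5.** *Let $\kappa=\varepsilon/(2nM)=L^{-O(1)}$. For every belief in $\mathcal B(1,2,L)$ and all $x,y$, RTS satisfies*
$$\bar\tau(x,x)-\bar\tau(x,y)\ge\kappa\,(F(x)-F(y))^2.$$
*Suppose that payments are multiplied by $\alpha$, and that $\alpha\kappa/12$ exceeds the cost of effort. Then honesty is a strict equilibrium. It maximizes profit among all symmetric profiles, and only monotone relabelings can tie with it.*

There is no conflict with [Kong 2026], whose impossibility results require incentives at every prior. We restrict the beliefs, while leaving the reporting rules unrestricted.

## 5. ANSWERS WITH SEVERAL COORDINATES

### 5.1. A lower bound

In two dimensions, a worker can rotate her evaluations around a point without changing the distribution of her reports. Such a rotation has a first-order effect on her payment. To cancel it, a mechanism would have to respond to the belief near that point, and $n$ reports say little about regions much smaller than $n^{-1/d}$.

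For an admissible belief $(\pi,f)$, let $\mathcal N(f,r)$ be the set of beliefs $(\pi,f')$ with $\sup_\theta\|f'(\cdot|\theta)-f(\cdot|\theta)\|_{C^s}\le r$.

**THEOREM 5.1.** *Let $d\ge2$, $(\pi,f)\in\mathcal B(d,s,L)$ and $r,\gamma>0$. There is $c_0>0$ such that the following holds for all $n\ge1$. If a mechanism uses $n$ reports and has margin at least $\gamma$ at every belief in $\mathcal N(f,r)$, then its gain is at least $c_0n^{-2s/d}$ at some belief in $\mathcal N(f,r)$. This remains true if the mechanism knows $\pi$ and observes the correct answers of all tasks.*

**COROLLARY 5.2.** *Let $d\ge2$ and let $(\pi,f)$ be admissible. If a mechanism uses $n<\infty$ reports and has zero gain throughout some $\mathcal N(f,r)$, then its margin at $(\pi,f)$ is zero.*

In other words, such a mechanism pays as much for a blind draw from the prior as for honest work.

### 5.2. A matching mechanism

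For the upper bound we use the quadratic score with two independent estimates, as in [Radanovic and Faltings 2015]. Only the bias of the estimates affects incentives. The rate is therefore the square of the rate of noiseless interpolation (cf. [Kohler and Krzyżak 2013]).

**THEOREM 5.3.** *For all $d,s,L$ there are $\gamma_0,C,n_0>0$ with the following property. For $n\ge n_0$, some mechanism reads at most $n$ reports, has margin at least $\gamma_0$, and satisfies $\bar\tau(x,y)-\bar\tau(x,x)\le Cn^{-2s/d}$ for all $x,y$, at every belief in $\mathcal B(d,s,L)$.*

For $L\ge8d^2$, the class $\mathcal B(d,s,L)$ contains a neighborhood of the belief (1). Indeed, a perturbation of size $r$ changes $\nabla_xP(z|x)$ by $O(r)$. The two theorems thus give the exact rate.

**COROLLARY 5.4.** *Let $d\ge2$, $L\ge8d^2$ and $0<\gamma\le\gamma_0$. Among mechanisms that use $n$ reports and have margin at least $\gamma$ throughout $\mathcal B(d,s,L)$, the least worst-case gain is $\Theta(n^{-2s/d})$ as $n\to\infty$.*

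## 6. CONCLUSIONS

For admissible beliefs, a scalar measurement can be elicited exactly from a finite batch with one answer per worker, and honest effort is then the most profitable symmetric profile. For vector measurements, every bounded mechanism that rewards effort with a bounded expected number of reports leaves a gain from lying, whose optimal order we have determined.

Two questions remain. The first is whether the guarantees of RTS can be obtained with a practical number of tasks and efficiently computable payments. The second is whether the rate $n^{-2s/d}$ can also be achieved against joint deviations, since Theorem 5.3 concerns unilateral ones.

## REFERENCES

P. Assouad. 1983. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.

A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. 2026. Sample Complexity of Peer Prediction. arXiv:2608.16838.

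Y. Chen, S. Feng, G. Schoenebeck, and F.-Y. Yu. 2026. Information Elicitation by Ordinal Agreement. arXiv:2611.08366.

A. Dasgupta and A. Ghosh. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *WWW*.

R. Frongillo, I. Kash, and M. Monroe. 2025. Peer Prediction with More Signals than Reports. arXiv:2503.16280.

P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu, and W. Zame. 2006. The Limits of Ex Post Implementation. *Econometrica* 74.

V. Kamble, D. Marn, N. Shah, A. Parekh, and K. Ramchandran. 2015. A Truth Serum for Large-Scale Evaluations. arXiv:1507.07045.

M. Kohler and A. Krzyżak. 2013. Optimal Global Rates of Convergence for Interpolation Problems with Random Design. *Statistics & Probability Letters* 83.

Y. Kong. 2020. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *SODA*.

Y. Kong. 2026. Limits of Finite-Sample Dependence Measures under Data Processing Inequality. arXiv:2606.14225.

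Y. Kong and G. Schoenebeck. 2019. An Information Theoretic Framework for Designing Information Elicitation Mechanisms That Reward Truth-telling. *ACM TEAC* 7.

N. Lambert and Y. Shoham. 2008. Truthful Surveys. In *WINE*.

N. Miller, P. Resnick, and R. Zeckhauser. 2005. Eliciting Informative Feedback: The Peer-Prediction Method. *Management Science* 51.

G. Radanovic and B. Faltings. 2014. Incentives for Truthful Information Elicitation of Continuous Signals. In *AAAI*.

G. Radanovic and B. Faltings. 2015. Incentives for Subjective Evaluations with Private Beliefs. In *AAAI*.

G. Radanovic, B. Faltings, and R. Jurca. 2016. Incentives for Effort in Crowdsourcing using the Peer Truth Serum. *ACM TIST* 7.

A. Richardson and B. Faltings. 2024. Peer Neighborhood Mechanisms: A Framework for Mechanism Generalization. In *AAAI*.

J.-C. Rochet. 1987. A Necessary and Sufficient Condition for Rationalizability in a Quasi-linear Context. *J. Math. Econ.* 16.

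L. Rüschendorf. 2009. On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process. *J. Statist. Plann. Inference* 139.

A. Sancetta and S. Satchell. 2004. The Bernstein Copula and Its Applications to Modeling and Approximations of Multivariate Distributions. *Econometric Theory* 20.

G. Schoenebeck and F.-Y. Yu. 2020. Learning and Strongly Truthful Multi-Task Peer Prediction: A Variational Approach. arXiv:2009.14730.

V. Shnayder, A. Agarwal, R. Frongillo, and D. Parkes. 2016. Informed Truthfulness in Multi-Task Peer Prediction. In *EC*.

S. Zheng, F.-Y. Yu, and Y. Chen. 2021. The Limits of Multi-task Peer Prediction. In *EC*.

## APPENDIX: PROOFS

### Proof of Lemma 4.1

Let $H(u,t)$ have a continuous derivative $\partial_2H$ that is $K$-Lipschitz in $u$. Since $U$ and $U'$ have the same law, $\mathbb E\int_U^{U'}\partial_2H(t,t)\,dt=0$. Hence
$$\big|\mathbb E[H(U,U')-H(U,U)]\big|=\Big|\mathbb E\int_U^{U'}[\partial_2H(U,t)-\partial_2H(t,t)]\,dt\Big|\le\frac{K\sigma^2}2.\tag{3}$$
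Now write
$$\Lambda_\mu(G)-\Lambda_0(G)=\mathbb E\,c(U,V)[G(U',V')-G(U,V')]+\mathbb E\,c(U,V)[G(U,V')-G(U,V)].$$
In the first term, condition on $(V,V')$ and apply (3) to $H(u,t)=c(u,V)G(t,V')$, with $K=M\operatorname{Lip}(G)$. In the second, condition on $U$ and argue in the same way. □

### Proof of Lemma 4.2

Let $A=c(U,V)-c(U',V)$ and $B=c(U',V)-c(U',V')$. Both $(U,V)$ and $(U',V')$ are uniform on the square, so
$$\Lambda_0(c)-\Lambda_\mu(c)=\tfrac12\mathbb E(A+B)^2.$$
Because $c\in\mathcal C$, both $\mathbb EA^2$ and $\mathbb EB^2$ are at least $\sigma^2/M^2$.

Given $(V,V')$, put $H(u,t)=[c(u,V)-c(u,V')]\,c(t,V)$. Then $AB=H(U',U)-H(U',U')$, and $\partial_2H$ is $M^2|V-V'|$-Lipschitz in $u$. Applying (3) with $U$ and $U'$ exchanged gives $|\mathbb EAB|\le M^2\sigma^3/2$. The difference is therefore at least $\sigma^2/M^2-M^2\sigma^3/2\ge\sigma^2/(2M^2)$. □

### Proof of Lemma 4.3

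Take any $\eta>0$ with $\mathbb E(c(U,V)-a(U',V'))^2\le\eta^3$. We show that $D(S)\le8M^4\eta$, and may assume $\eta<1$. The set
$$\Gamma=\{(u,u'):\ \mathbb E(c(u,V)-a(u',V'))^2\le\eta^2\}$$
is compact, and $\mu(\Gamma)\ge1-\eta$ by Markov's inequality. For $(u,u'),(v,v')\in\Gamma$, the triangle inequality shows that $\|c(u,\cdot)-c(v,\cdot)\|$ and $\|a(u',\cdot)-a(v',\cdot)\|$ differ by at most $2\eta$. Thus
$$|u-v|\le M^2|u'-v'|+2M\eta,\qquad|u'-v'|\le M^2|u-v|+2M\eta.\tag{4}$$

Put $\rho=6M^4\eta$, and call such a pair of points *wide* if $v-u>\rho$. By (4), a wide pair has $|v'-u'|>4M^2\eta$. We claim that $v'-u'$ has the same sign for all wide pairs.

The projection of $\Gamma$ on the first coordinate has measure at least $1-\eta$, so it meets every subinterval of $[0,1]$ longer than $\eta$. We can therefore move the left point of a wide pair to a fixed leftmost point of $\Gamma$, by finitely many leftward steps within $\Gamma$ that change the first coordinate by at most $2\eta$. We then move the right point to a fixed rightmost point in the same way. The pair stays wide throughout. By (4), each step changes $v'-u'$ by at most $4M^2\eta$, so its sign never changes. This proves the claim.

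Suppose that the sign is positive, or that there are no wide pairs, and fix $(u,u')\in\Gamma$. On the event $(V,V')\in\Gamma$, the inequality $V<u-\rho$ implies $V'<u'$, and $V>u+\rho$ implies $V'>u'$. Since $V$ and $V'$ are uniform, $|u-u'|\le\rho+\eta$. Hence
$$\sigma^2\le\mathbb E|U-U'|\le\rho+2\eta\le8M^4\eta.$$
If the sign is negative, the same argument applies to $1-U'$. □

### Proof of Theorem 4.4

*Preliminaries.* For a function $a$ on the grid $\{0,\frac1m,\dots,1\}^2$, let $\mathsf Ba(u,v)=\mathbb E\,a(I/m,J/m)$, where $I\sim\mathrm{Bin}(m,u)$ and $J\sim\mathrm{Bin}(m,v)$ are independent. The reference reports used in a block have independent uniform quantiles. A block in which everyone uses $S$ therefore satisfies
$$\mathbb E\,a(Z)=\Lambda_\mu(\mathsf Ba).$$
If $S$ is heuristic, $U'$ is independent of $U$. Then $Z$ is uniform on the grid and $\bar\tau(S)=0$.

With $I'\sim\mathrm{Bin}(m-1,u)$, we have $\partial_u\mathsf Ba=m\,\mathbb E[a(\frac{I'+1}m,\frac Jm)-a(\frac{I'}m,\frac Jm)]$. This gives
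$$\operatorname{Lip}(\mathsf Ba)\le m(\max a-\min a).\tag{5}$$
For $a\in\mathcal C$, the same formulas and the binomial variance give
$$\|\mathsf Ba-a\|_\infty\le M/\sqrt m\le\varepsilon,\qquad\operatorname{Lip}(\mathsf Ba-a)\le3M/\sqrt m\le\varepsilon.\tag{6}$$
For any collection of at most $N$ independent blocks, Hoeffding's maximal inequality and (2) give
$$\mathbb E\max_{a\in\mathcal A}\Big|\frac1N\sum_j\big(a(Z_j)-\mathbb Ea(Z_j)\big)\Big|\le M\sqrt{\frac{\log(2|\mathcal A|)}{2N}}\le\varepsilon.\tag{7}$$
Finally, for $a\in\mathcal C$,
$$\operatorname{Lip}(a-c)\le8M\|a-c\|^{1/3}.\tag{8}$$
To see this, suppose that a first partial derivative of $a-c$ has absolute value $b$ at some point. It then keeps its sign, and has absolute value at least $b/2$, on a square of side $b/(8M)$. Hence $\|a-c\|^2\ge(b/2)^2(b/8M)^4/12$, which implies (8).

Write $D=D(S)$, and let $\mathbb E_0$ and $\mathbb E_\mu$ denote expectations under honesty and under $S$. We must show that $\mathbb E_0T-\mathbb E_\mu T\ge\varepsilon D$.

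*Part 1: $D\ge M^{-40}$.* For every $a$,
$$\Lambda_\mu(a)-\tfrac12\|a\|^2=\tfrac12\|c\|^2-\tfrac12\mathbb E(c(U,V)-a(U',V'))^2.\tag{9}$$
The statistic $T$ lies between the largest bracket in its definition and that bracket plus $\varepsilon$. By (6), (7), (9) and Lemma 4.3,
$$\mathbb E_\mu T\le\tfrac12\|c\|^2-\tfrac12\big(D/(8M^4)\big)^3+3\varepsilon.$$
Using the element of $\mathcal A$ nearest to $c$, we also have $\mathbb E_0T\ge\frac12\|c\|^2-2\varepsilon$. The difference is at least $M^{-132}/1024-5\varepsilon\ge\varepsilon\ge\varepsilon D$.

*Part 2: $D<M^{-40}$.* Replacing $U'$ by $1-U'$ reflects the law of each $Z_i$. This leaves the law of $T$ unchanged, because $\mathcal A$ is closed under reflection. We may therefore assume $D=\sigma^2$.

We switch the blocks from honesty to $S$ one at a time. Consider the switch of block $i$, and condition on all other blocks. Put
$$s_a=\frac1N\sum_{j\ne i}a(Z_j)-\frac12\|a\|^2,\qquad\nu_a=\frac{e^{\beta s_a}}{\sum_{a'}e^{\beta s_{a'}}}.$$
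As a function of $Z_i=z$, the statistic $T$ equals a constant plus
$$\frac1\beta\log\sum_a\nu_ae^{\beta a(z)/N}=\frac1N\Big(\sum_a\nu_aa(z)+e(z)\Big).$$
Here $0\le e\le\beta M^2/(8N)$, by Jensen's inequality and Hoeffding's lemma. The switch thus changes the conditional mean of $T$ by
$$\frac1N\big(\Lambda_\mu(G)-\Lambda_0(G)\big),\qquad G=\mathsf B\Big(\sum_a\nu_aa+e\Big).\tag{10}$$

We next show that $G$ is close to $c$. Write $s_a=\frac12\|c\|^2-\frac12\|a-c\|^2+\Delta_a$. The error $\Delta_a$ comes from sampling (7), smoothing (6), the blocks already switched (Lemma 4.1), and the omitted block (at most $M/N\le\varepsilon$). Hence
$$\mathbb E\max_a|\Delta_a|\le3\varepsilon+M^2\sigma^2.$$
The entropy of $\nu$ is at most $\log|\mathcal A|$, so $\sum_a\nu_as_a\ge\max_as_a-\varepsilon$. Comparing with the element of $\mathcal A$ nearest to $c$ gives
$$\mathbb E\sum_a\nu_a\|a-c\|^2\le16\varepsilon+4M^2\sigma^2\le M^{-36}.$$
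By (5), (6), (8) and Jensen's inequality,
$$\mathbb E\operatorname{Lip}(G-c)\le8M\cdot M^{-6}+2\varepsilon\le\frac1{4M^3}.$$

Now apply Lemma 4.2 to $c$ and Lemma 4.1 to $G-c$. The mean of (10) is at most
$$\frac1N\Big(-\frac{\sigma^2}{2M^2}+\frac{\sigma^2}{4M^2}\Big).$$
Summing over the $N$ switches gives $\mathbb E_0T-\mathbb E_\mu T\ge\sigma^2/(4M^2)\ge\varepsilon D$. □

### Proof of Theorem 4.5

Fix a strategy $S$ with report $Y$. Let $S_\lambda$ follow $S$ with probability $\lambda$ and be honest otherwise. All $2n$ workers receive the same payment and have symmetric roles, so
$$\bar\tau(S_\lambda)=\bar\tau(\text{honest})+2n\lambda\,\mathbb E[\bar\tau(X,Y)-\bar\tau(X,X)]+O(\lambda^2).$$
The distribution function $F_{S_\lambda}$ is uniformly within $\lambda$ of $F$. For small $\lambda$, the minimum defining the distortion is attained by its first term, and
$$D(S_\lambda)\ge\lambda\,\mathbb E\big(|F(X)-F(Y)|-\lambda\big)_+^2.$$
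Apply Theorem 4.4, divide by $2n\lambda$, and let $\lambda\to0$. This gives
$$\mathbb E[\bar\tau(X,X)-\bar\tau(X,Y)]\ge\kappa\,\mathbb E(F(X)-F(Y))^2.\tag{11}$$

The function $\bar\tau(x,y)$ is jointly continuous. Indeed, the posterior of $\theta$ is continuous in $x$ in total variation, and moving $y$ to $y'$ changes the order of the reports with probability $O(|y-y'|)$. Apply (11) to the strategy that reports $y$ on a small interval around $x$ and is honest elsewhere. Shrinking the interval proves the pointwise inequality.

By (11), a heuristic deviation loses at least $\alpha\kappa\operatorname{Var}F(X)=\alpha\kappa/12$, which exceeds the cost saved. Honesty is therefore a strict equilibrium.

Finally, suppose that a profile is heuristic with probability $b$. On that event $U$ is uniform and independent of $U'$, so $D(S)\ge b/12$. The cost saved is thus at most $12D(S)$ times the cost of effort. By Theorem 4.4, the payment lost is at least $\alpha\kappa D(S)$, which is strictly larger unless $D(S)=0$. □

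### Proof of Theorem 5.1

For functions of $(x,\theta)$, write $\langle g,H\rangle=\mathbb E_\pi\int gH\,dx$ and $\|H\|_1=\langle1,|H|\rangle$. All derivatives are in $x$.

At a given belief, let $g(y,\theta)\in[-1,1]$ be the expected payment for report $y$ when the worker's task has correct answer $\theta$ and the others are honest. Given $\theta$, her evaluation is independent of everything else the mechanism sees. So if the belief has densities $f'$ and prior $p$, then
$$\bar\tau(x,y)=\mathbb E_\pi[g(y,\theta)f'(x|\theta)]/p(x),\qquad\text{margin}=\langle g,f'-p\rangle.\tag{12}$$

*Part 1: writing the margin as a divergence.* We construct a vector field $R(x,\theta)=\sum_iR^i(x)r^i(\theta)$ with
$$\|\operatorname{div}R-(f-p)\|_1\le\gamma/4.\tag{13}$$
The sum is finite, each $R^i$ is smooth with compact support in $(0,1)^d$, and each $r^i$ is bounded with $\mathbb E_\pi r^i=0$.

Partition the cube into small cubes $A_i$ with centers $x_i$, and put $r^i(\theta)=f(x_i|\theta)-p(x_i)$. The function $f-p$ is uniformly Lipschitz and integrates to zero in $x$. It is therefore uniformly approximated by $\sum_i(\mathbf 1_{A_i}-|A_i|)r^i$. Approximate each $\mathbf 1_{A_i}-|A_i|$ in $L^1$ by a smooth function with integral zero and compact support in the open cube. By the Poincaré lemma for compact supports, such a function is the divergence of a smooth field $R^i$ with compact support in the open cube. This gives (13).

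*Part 2: a random belief.* Fix a smooth radial function $\chi$, supported in the open unit ball, with $\int\chi^2v_1^2\,dv=1$. For each coordinate $k$ choose $l\ne k$; this is where $d\ge2$ is used. Put
$$w^k(v)=\chi(v)(v_le_k-v_ke_l),\qquad\varphi^k(v)=\chi(v)v_l.$$
The field $w^k$ is odd and divergence-free, and
$$\int\varphi^k=0,\qquad\int\varphi^kw^k=e_k.\tag{14}$$
For a small constant $\lambda>0$, set
$$h=\lambda n^{-1/d},\qquad\delta=\lambda h^s,\qquad t=\lambda\delta.$$
Constants in $O(\cdot)$ may depend on $d,s,L,R,\chi$, but not on $\lambda$, $n$ or the mechanism.

Let $j=(Q,k)$ range over coordinates $k$ and over cells $Q$ of the grid $h\mathbb Z^d$ that lie in the cube at distance more than $h$ from its boundary. Independently for each $j$, draw $\omega_j=(z_j,\zeta_j)$, with $z_j$ uniform in $Q$ and $\zeta_j$ an independent uniform sign. Define
$$w_j(x)=w^k\Big(\frac{x-z_j}h\Big),\qquad\varphi_j(x)=\varphi^k\Big(\frac{x-z_j}h\Big),\qquad r_j(\theta)=p(z_j)R_k(z_j,\theta),$$
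$$f_\omega=f-\delta\sum_j\zeta_j\varphi_jr_j.$$
Each point lies in $O(1)$ of the balls $B_j=B(z_j,h)$. Hence $f_\omega-f$ has $C^s$ norm $O(\lambda)$, uniformly in $\theta$. For small $\lambda$, the function $f_\omega$ is positive, integrates to one by (14), and defines a belief in $\mathcal N(f,r)$. Its prior is still $p$, because $\mathbb E_\pi r_j=0$. Write
$$q_\omega=f_\omega/p=q+\sum_jb_j,\qquad q=f/p,\qquad b_j=-\delta\zeta_j\varphi_jr_j/p.$$
Since $s\ge2$, the $C^2$ norm of $q_\omega$ is $O(1)$.

*Part 3: the mechanism barely responds to one perturbation.* Let $g_\omega$ be the function $g$ at the belief $f_\omega$. Changing one $\omega_j$ changes each report distribution by $O(\delta h^d)$ in total variation, uniformly in $\theta$.

Run the mechanism under both beliefs with the same correct answers and the same random choices, coupling each requested report optimally. The runs diverge with probability $O(n\delta h^d)=O(t)$. So $g_\omega$ changes by $O(t)$ in the supremum norm. This also holds if the correct answers are observed.

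Let $\bar g=\mathbb Eg_\omega$, and let $H_\omega$ depend on at most two of the $\omega_j$. Resampling those coordinates inside $g_\omega$ makes it independent of $H_\omega$. Therefore
$$\mathbb E\langle g_\omega,H_\omega\rangle=\langle\bar g,\mathbb EH_\omega\rangle+O(t)\,\mathbb E\|H_\omega\|_1.\tag{15}$$

*Part 4: the deviation.* Let $\Phi_j$ be the flow of $w_j$ for time $\zeta_jt$. It preserves volume and is the identity outside $B_j$. The displacement $\xi_j(x)=\Phi_j^{-1}(x)-x$ satisfies
$$|\xi_j|=O(t),\qquad\xi_j=-\zeta_jt\,w_j+O(t^2/h).\tag{16}$$

A worker with belief $f_\omega$ and evaluation $x$ acts as follows. For each $j$ with $x\in B_j$, she reports $\Phi_j(x)$ with probability $\rho/p(x)$. With the remaining probability she reports $x$. Here $\rho>0$ depends only on $d$ and $L$, and is small enough that these probabilities sum to at most one.

By (12) and a change of variables, her gain is $\rho\,\Omega_\omega$, where
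$$\Omega_\omega=\sum_j\langle g_\omega,\ q_\omega\circ\Phi_j^{-1}-q_\omega\rangle.$$
Taylor's theorem and $\sum_j|B_j|=O(1)$ give
$$\Omega_\omega=\sum_j\langle g_\omega,\xi_j\cdot\nabla q\rangle+\sum_{i,j}\langle g_\omega,\xi_j\cdot\nabla b_i\rangle+O(t^2).$$
Only $O(h^{-d})$ of these terms are not identically zero. In each, the second argument depends on at most two coordinates of $\omega$ and has $L^1$ norm $O(th^d)$. For $i\ne j$ it has mean zero, because of the independent sign $\zeta_i$. By (15),
$$\mathbb E\,\Omega_\omega=\Big\langle\bar g,\sum_j\mathbb E\xi_j\cdot\nabla q\Big\rangle+\Big\langle\bar g,\sum_j\mathbb E[\xi_j\cdot\nabla b_j]\Big\rangle+O(t^2).\tag{17}$$

Consider the first sum in (17). For fixed $k$ and $\zeta_j$, the displacement $\xi_j(x)$ is an odd function of $x-z_j$. Averaging over $z_j$ and summing over cells integrates this function. Thus $\sum_j\mathbb E\xi_j(x)=0$ unless $x$ is within $O(h)$ of the boundary. On that strip the sum is $O(t^2/h)$, since the leading term of (16) has mean zero. The first term of (17) is therefore $O(t^2)$.

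For the second sum, use (16), $\operatorname{div}w_j=0$, $|\nabla b_j|=O(\delta/h)$ and $\delta\le h^2$. On $B_j$ they give
$$\xi_j\cdot\nabla b_j=t\delta\,r_j\operatorname{div}(\varphi_jw_j/p)+O(t^2).$$
For small $\lambda$ the cells cover the support of $R$. Extending $pR$ by zero, we obtain
$$\sum_j\mathbb E\Big[\frac{r_j\varphi_jw_j}p\Big](x,\theta)=\frac1{p(x)}\sum_k\int(\varphi^kw^k)(v)\,(pR_k)(x-hv,\theta)\,dv.$$
The function $pR$ is bounded in $C^2$. By (14), the right side equals $R+O(h)$ in the $C^1$ norm. Substituting in (17) yields
$$\mathbb E\,\Omega_\omega=t\delta\,\langle\bar g,\operatorname{div}R\rangle+O(t\delta h+t^2)=t\delta\big(\langle\bar g,\operatorname{div}R\rangle+O(\lambda)\big).$$

*Conclusion.* The margin at $f_\omega$ is at least $\gamma$, so $\langle g_\omega,f-p\rangle\ge\gamma-O(\delta)$ by (12). With (13), this gives $\langle\bar g,\operatorname{div}R\rangle\ge3\gamma/4-O(\lambda)$. For a sufficiently small constant $\lambda$, some $\omega$ therefore has gain at least
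$$\rho\gamma t\delta/2=\tfrac12\rho\gamma\lambda^{2s+3}\,n^{-2s/d}.\qquad\square$$

### Proof of Corollary 5.2

Zero gain implies a nonnegative margin. By the coupling in Part 3 above, the margins at $f'$ and $f$ differ by $O((n+1)\sup|f'-f|)$. If the margin at $f$ were positive, it would be bounded away from zero on a smaller neighborhood. Theorem 5.1 would then give a belief with positive gain. □

### Proof of Theorem 5.3

Constants in this proof depend only on $d,s,L$.

*Features.* Partition the cube into equal cells, and let $\psi(z)$ be the indicator vector of the cell containing $z$. Put $\phi(x)=\int\psi(z)P(z|x)\,dz$. This function is bounded in $C^s$.

The densities $P(\cdot|x)$ are uniformly Lipschitz, so their cell averages approximate them uniformly. By Definition 3.1(2), a sufficiently fine fixed partition makes $|\phi(x)-\phi(x')|$ at least a positive constant whenever $|x-x'|\ge1/2$. Since $p\ge1/L$,
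$$\mathbb E|\phi(X)-\phi(\tilde X)|^2\ge c_1>0.\tag{18}$$

*Estimation.* Let $K$ be the dimension of the space of polynomials of degree less than $s$. Fix disjoint balls $A_1,\dots,A_K$ in the cube such that any choice of one point from each admits unique interpolation by these polynomials, with uniformly bounded Lagrange polynomials. Small balls around one set of interior interpolation nodes have this property.

Take $n'=\lfloor(n-1)/4\rfloor$ other tasks with report pairs $(x_i,z_i)$. Fix a nested sequence of dyadic cubes containing $y$. Call a cube *good* if each of its $K$ rescaled balls contains some $x_i$. Choose the smallest good cube of side at least $n'^{-1/d}$, and take the first $x_i$ in each of its balls. Let $\hat\phi(y)$ be the value at $y$ of the polynomial that takes the values $\psi(z_i)$ at these points. If no such cube exists, put $\hat\phi(y)=0$. The estimate is uniformly bounded.

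Given all the $x_i$, the vector $\psi(z_i)$ has mean $\phi(x_i)$. If the chosen cube has side $\ell$, Taylor's theorem therefore bounds the conditional bias by $O(\ell^s)$.

A cube of side $\ell$ fails to be good with probability at most $Ke^{-c_2n'\ell^d}$. Let $\ell_0$ be the smallest allowed side. For $i\ge1$, side $2^i\ell_0$ is chosen only if side $2^{i-1}\ell_0$ is not good. Hence $\bar\phi(y)=\mathbb E\hat\phi(y)$ satisfies
$$|\bar\phi(y)-\phi(y)|\le O(\ell_0^s)\Big(1+\sum_{i\ge1}2^{is}e^{-c_22^{(i-1)d}}\Big)+O(e^{-c_2n'})=O(n^{-s/d}).$$

*Payment.* Build estimates $\hat\phi_1,\hat\phi_2$ from two disjoint sets of tasks, and let $z$ be a peer's report. Pay
$$\frac1{C_1}\Big[(\hat\phi_1(y)+\hat\phi_2(y))\cdot\psi(z)-\hat\phi_1(y)\cdot\hat\phi_2(y)\Big],$$
where the constant $C_1$ keeps the payment in $[-1,1]$. This reads $4n'+1\le n$ reports. By independence,
$$C_1\bar\tau(x,y)=|\phi(x)|^2-|\phi(x)-\bar\phi(y)|^2.$$
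Any misreport therefore gains at most $|\phi(x)-\bar\phi(x)|^2/C_1=O(n^{-2s/d})$. By (18), the margin is at least $c_1/C_1-O(n^{-s/d})$, which exceeds $\gamma_0=c_1/(2C_1)$ for large $n$. □
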